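# Bayesian Robustness: Optimal Bias from Subpolynomially Many Gradient Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling from the posterior of the clean observations when a fraction $\epsilon$ of the data is adversarial. The Rob-ULA algorithm of Bhatia, Ma, Dragan, Bartlett and Jordan does this for strongly log-concave posteriors, using $\tilde O(d/\varepsilon_{\rm acc})$ robust gradient estimates. We propose Rob-Prox, which needs only $(d/\varepsilon_{\rm acc})^{o(1)}$ estimates of the same quality and requires only a log-Sobolev inequality in place of convexity. Its Wasserstein bias is arbitrarily close to the best that such estimates permit, including the constant, and it works up to the exact threshold at which the problem becomes unsolvable. Subpolynomial complexity was previously known for exact gradients. Combined with a standard filter, Rob-Prox has squared bias $O(\epsilon)$ with no factor $\log d$.

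## 1 Introduction

One gross outlier can move a posterior distribution arbitrarily far. Frequentist statistics has measured this kind of failure with Huber's contamination model [14] since the 1960s, and now has efficient estimators that withstand it in high dimension. Bhatia et al. [2] brought this viewpoint to Bayesian computation. They asked for samples from the *clean posterior* $p^*\propto e^{-f}$, which conditions only on the uncorrupted observations, and they obtained them by running the Langevin algorithm on robust estimates of $\nabla f$.

Their main theorem [2, Theorem 2] assumes that $f$ is $L$-smooth and $m$-strongly convex with minimizer $\tilde\theta$, and that the estimates satisfy
$$|\widehat\nabla f(\theta)-\nabla f(\theta)|^2\le a^2+b^2|\theta-\tilde\theta|^2 .$$
Here $a^2$ and $b^2$ are proportional to $\epsilon$, and their restriction on $\epsilon$ amounts to $b\le m/2$. They left open whether the sampler can be accelerated in the presence of outliers, and whether convexity can be dropped.

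The difficulty with acceleration is that the gradient errors are adversarial and do not average out. High-order samplers combine gradients with large coefficients of both signs, which can amplify the errors. We construct a sampler of arbitrarily high order whose amplification factor is $1+o(1)$.

With $\kappa=L/m$, the results compare as follows. The last three rows are stated for strongly convex $f$, in units of $\theta$ for which $m$ equals the sample size.

| | Rob-ULA [2] | Rob-Prox |
|---|---|---|
| Posterior | strongly log-concave | log-Sobolev |
| Gradient estimates | $\tilde O\big(\kappa^2d/(m\varepsilon_{\rm acc})\big)$ | $\kappa\,\big(\kappa d/(m\varepsilon_{\rm acc})\big)^{o(1)}$ |
| Tolerated error | $b\le m/2$ | $b<m$, which is necessary |
| Bias in $W_2$ | $\big(4a^2/m^2+8b^2d/m^3\big)^{1/2}$ | $(1+o(1))\Big(\frac{a}{\sqrt{m^2-b^2}}+\frac{b\sqrt{d/m}}{m-b}\Big)$ |

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 gives the algorithm, the main theorem and the matching lower bounds. Section 5 treats mean estimation and regression, and Section 6 concludes. The appendices prove the auxiliary lemmas.

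## 2 Related Work

### 2.1 Robust statistical procedures

Prasad et al. [19] applied robust mean estimation to gradients in order to minimize a risk. Jambulapati et al. [15] accelerated robust *optimization* under an error model like the one above. The factor $\log d$ in [2] comes from the mean estimator used there. It is known that filtering [11, 12] avoids this factor, and we claim no novelty for Lemma 1.

On the Bayesian side, Chen et al. [7] robustly approximate the posterior mean in Gaussian mean estimation and regression. Our object, as in [2], is the whole clean posterior of a general smooth model.

### 2.2 Sampling methods

Dalalyan and Karagulyan [10] and Yang and Wibisono [20] analyze the Langevin algorithm with biased gradients, under strong convexity and a log-Sobolev inequality respectively. Chen et al. [4] obtain high-accuracy samplers from stochastic gradients. These iteration bounds are all polynomial in $d$.

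With exact gradients, Gaussian smoothing and Picard iteration give small powers of $d$ [5, 6]. OpenAI [17] reached $d^{o(1)}$ queries for well-conditioned targets. Guo et al. [13] extended this to log-Sobolev targets through the proximal sampler [16, 8]. These two papers are the closest to ours. Their theorems concern exact gradients and give no bound on the bias caused by gradient errors. For accuracy in total variation, Zhou and Suzuki [21] show that polylogarithmic dependence on $d$ is impossible, and that $\Omega(\kappa)$ queries are needed under a log-Sobolev inequality.

We rely substantially on the ideas of [17]. The analytic ingredients of Appendices B.1–B.3 appear there: tensor bounds from Appell polynomials, the probability flow, a stationary flow that centers a Gaussian at a conditional mean, and Picard collocation. So do the idea of absorbing the noise of an inner evaluation in an outer smoothing, and the variance halving in Algorithm 1. We prove the versions we need, with control of all coefficients.

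What we add is a rewriting procedure (Appendix B.4) that keeps the total weight of the outermost gradients exactly one, and the sharp robustness theory that follows from it (Theorems 3 and 5).

## 3 Background

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The letter $Z$ denotes a fresh $N(0,I_d)$ vector.

### 3.1 Bayesian modelling

The data $z_1,\dots,z_n$ contain an unknown clean subset $\mathcal D_c$ of size $n_c\ge(1-\epsilon)n$. The other points are arbitrary. In Huber's model this holds with probability $1-\delta$ once $\epsilon$ is increased by $O(\sqrt{\log(1/\delta)/n})$. We treat the data as fixed. With $g_i(\theta)=-\log p(z_i\mid\theta)$, the clean posterior is $p^*\propto e^{-f}$, where
$$f(\theta)=\sum_{i\in\mathcal D_c}g_i(\theta)-\log p_{\rm prior}(\theta).$$

### 3.2 The proximal sampler

Let $p^*_\eta=p^**N(0,\eta I)$, and let $P_\eta(y,\cdot)$ be the law with density proportional to $\exp(-f(\theta)-|\theta-y|^2/2\eta)$. The proximal sampler alternates between adding $N(0,\eta I)$ noise and applying $P_\eta$.

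Suppose $p^*$ satisfies the log-Sobolev inequality with constant $m$, that is, $\mathrm{KL}(q\|p^*)\le\frac1{2m}\mathbb E_q|\nabla\log(q/p^*)|^2$ for all $q$. Then
$$\mathrm{KL}(qP_\eta\|p^*)\le\frac{\mathrm{KL}(q\|p^*_\eta)}{1+m\eta},\qquad W_2^2(q,p^*_\eta)\le\frac{2(1+m\eta)}m\mathrm{KL}(q\|p^*_\eta).\tag{1}$$
The first bound is the backward step in the proof of [8, Theorem 3]. The second is Talagrand's inequality [18] for $p^*_\eta$, whose log-Sobolev constant is at least $m/(1+m\eta)$.

We also use the following shifted composition bound (see [1]), valid for any laws $q,q',\pi$:
$$\mathrm{KL}\big(q'*N(0,sI)\,\big\|\,\pi*N(0,sI)\big)\le\mathrm{KL}(q\|\pi)+\frac{W_2^2(q,q')}{2s}.\tag{2}$$
To prove it, couple $X\sim q$ and $X'\sim q'$ optimally and let $Y\sim\pi$. Apply the chain rule and convexity of KL to the pairs $(X,X'+\sqrt sZ)$ and $(Y,Y+\sqrt sZ)$, and then discard the first coordinates.

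### 3.3 Problem setup

The sampler sees $f$ only through estimates $\widehat\nabla f(\theta)$ at points of its choice. An adversary may choose each estimate, within the error bound of Assumption 3 below, using all the random variables drawn so far. The cost $T$ is the number of estimates, and $p_T$ is the law of the output.

## 4 Rob-Prox: Robust Proximal Sampler

A *gradient program* is a finite rooted tree. Each node $v$ carries a Gaussian vector $A_v$, which is a scalar linear combination of independent $N(0,I_d)$ vectors shared by the whole tree. Each non-root node carries a real coefficient $c_v$. To run the program on a vector field $G$, compute from the leaves upward
$$x_v=A_v+\sum_{u\text{ child of }v}c_u\,G(x_u),$$
and output $x_{\rm root}$.

Rob-Prox uses the program of Lemma 2 below, which has parameters $(K,\zeta,\ell)$.

> **Algorithm 1 (Rob-Prox).** Input: $\theta_0\sim p_0$, step size $\eta=\ell/L$, integers $N,J$.
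>
> $\mathrm{Step}(y,s)$: run the program on $x\mapsto\sqrt s\,\widehat\nabla f(y+\sqrt s\,x)$. Then draw $Z$ and return $y+\sqrt s\,(x_{\rm root}+\sqrt{1-\zeta}\,Z)$.
>
> 1. Set $y\leftarrow\theta_0+\sqrt\eta Z$.
> 2. Repeat $N$ times: $y\leftarrow\mathrm{Step}(y,\eta)$.
> 3. For $j=0,\dots,J-1$: $y\leftarrow\frac12\big(y+\mathrm{Step}(y,2^{-j}\eta)\big)$.
> 4. Output $y$.

### 4.1 Robust Gradient Estimation

Any robust mean estimator can supply $\widehat\nabla f$, including the one in [2]. For our corollaries we use the following filter.

> **Algorithm 2 (Filter).** Input: $v_1,\dots,v_n$ and $\epsilon$. Start with weights $w_i=1/n$. While $\sum_iw_i\ge1-2\epsilon$:
>
> 1. Compute the mean $\mu_w$ and the top eigenpair $(\lambda,u)$ of the covariance under the normalized weights. Record $(\lambda,\mu_w)$, and leave the loop if $\lambda=0$.
> 2. Set $\tau_i=\langle u,v_i-\mu_w\rangle^2$ and $w_i\leftarrow w_i(1-\tau_i/\max_{j:w_j>0}\tau_j)$.
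>
> Return the recorded mean with the smallest $\lambda$.

Let $\mu_\theta$ and $\Sigma_\theta$ be the empirical mean and covariance of $\{\nabla g_i(\theta)\}_{i\in\mathcal D_c}$.

**Lemma 1 (Robust gradient estimation).** Let $\epsilon\le1/6$. For every $\theta$, the filter applied to $\{\nabla g_i(\theta)\}_{i\le n}$ stops within $n$ rounds and returns $\hat\mu_\theta$ with $|\hat\mu_\theta-\mu_\theta|\le27\sqrt{\epsilon\|\Sigma_\theta\|_{\rm op}}$.

Appendix A gives the proof. By Cauchy–Schwarz, $\widehat\nabla f=n\hat\mu_\theta-\nabla\log p_{\rm prior}$ satisfies
$$|\widehat\nabla f(\theta)-\nabla f(\theta)|^2\le730\,n^2\epsilon\big(\|\Sigma_\theta\|_{\rm op}+\epsilon|\mu_\theta|^2\big).\tag{3}$$
If $n_c$ is known and is used in place of $n$, the term $\epsilon|\mu_\theta|^2$ disappears.

### 4.2 Convergence Analysis

**Assumption 1 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Log-Sobolev inequality).** $p^*$ satisfies the log-Sobolev inequality with constant $m$. We put $\kappa=L/m$.

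**Assumption 3 (Gradient error).** There is a point $\tilde\theta$ with $\nabla f(\tilde\theta)=0$ and $\mathbb E_{p^*}|\theta-\tilde\theta|^2\le R^2$ such that every estimate satisfies
$$|\widehat\nabla f(\theta)-\nabla f(\theta)|\le\psi(|\theta-\tilde\theta|),\qquad\psi(x)=\sqrt{a^2+b^2x^2}.$$

Strong convexity implies Assumption 2 and allows $R^2=d/m$. The hypotheses of [2, Theorem 2] are therefore a special case. In the notation used there, $a^2=n^2\epsilon C_RC_{\Sigma,2}\log d$ and $b^2=n^2\epsilon C_RC_{\Sigma,1}\log d\le m^2/4$.

For $\mu>b$, let $B(\mu)$ be the unique nonnegative solution of
$$\mu B=\psi(B+R).$$
Since $\psi$ is $b$-Lipschitz,
$$B(\mu)\le\frac a{\sqrt{\mu^2-b^2}}+\frac{bR}{\mu-b}.\tag{4}$$

**Theorem 3 (Main Result).** Let $\zeta\in(0,1/2]$ and $\varepsilon_{\rm acc}>0$. Suppose Assumptions 1–3 hold with $b\le(1-2\zeta)m$. With the parameters chosen in the proof, Rob-Prox satisfies
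$$W_2(p_T,p^*)\le B\big((1-\zeta)m\big)+\sqrt{\varepsilon_{\rm acc}}$$
and uses
$$T\le C_\zeta\,\kappa^{1+\zeta}\Big(2+\frac{R^2}{\varepsilon_{\rm acc}}\Big)^{\zeta}\log\Big(2+\frac{\mathrm{KL}(p_0\|p^*)}{m\,\varepsilon_{\rm acc}}\Big)$$
gradient estimates. The constant $C_\zeta$ depends only on $\zeta$.

**Remarks.** Since $\zeta$ is arbitrary, the theorem covers every $b<m$, with bias arbitrarily close to $B(m)$. When $b\le m/2$ and $R^2=d/m$, (4) and Cauchy–Schwarz give
$$B(m)^2\le\tfrac56\big(4a^2/m^2+8b^2d/m^3\big).$$
So the bias bound improves on that of Rob-ULA throughout the latter's range.

The algorithm does not need to know $a$, $b$ or $\tilde\theta$. Any upper bound on the initial divergence may be used. For strongly convex $f$ and $p_0=N(0,I/L)$, one such bound is $\frac d2\log\kappa+\frac L2|\tilde\theta|^2$.

### Proof of Theorem 3

The proof rests on the following lemma, which is proved in Appendix B. The last clause of (ii) is what prevents amplification.

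**Lemma 2 (A stable high-order step).** For every integer $K\ge2$ and every $\zeta\in(0,1/2]$ there are $C,\ell_0>0$ with the following property. For each $\ell\le\ell_0$ there is a gradient program, with tree and coefficients depending only on $(K,\zeta,\ell)$, such that:

1. It has at most $C\ell^{-1/4}$ nodes.
2. At every node, the sum of $|c_u|$ over the children is at most $C\ell^{-1/3}$. At the root this sum equals $1$.
3. Let $V:\mathbb R^d\to\mathbb R$ have an $\ell$-Lipschitz gradient. Put $\nu\propto e^{-V(x)-|x|^2/2}$ and $\Lambda=\sqrt d+\ell^{-1/3}|\nabla V(0)|$. When the program is run on $\nabla V$, every node has $\|x_v\|\le C\Lambda$, and
$$W_2\big(\mathrm{Law}(x_{\rm root}),\ \nu*N(0,\zeta I)\big)\le C\ell^K\Lambda .$$

We refer to these properties as (i)–(iii). Set
$$K=\lceil1+2/\zeta\rceil,\qquad\Omega=\kappa(2+R^2/\varepsilon_{\rm acc}),\qquad\ell=\ell_1\Omega^{-1/(K-1)},$$
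where $\ell_1$ is a sufficiently small constant depending on $\zeta$. Below, $C$ depends on $\zeta$ but not on $\ell_1$.

Integration by parts gives $d=\mathbb E_{p^*}\langle\nabla f(\theta)-\nabla f(c),\theta-c\rangle$ for every $c$. Taking $c=\tilde\theta$ shows that $d\le LR^2$. Taking $c$ to be the mean and using the Poincaré inequality shows that $m\le L$.

**Lemma 4 (One step).** Let $s\le\ell/L$. Let $y\sim q$ be independent of the program's Gaussians, and put $w^2=\frac2m\mathrm{KL}(q\|p^*_s)$. Let $\hat X=y+\sqrt s\,x_{\rm root}$ be computed as in $\mathrm{Step}(y,s)$. There is a coupling with a vector $X$ whose law given $y$ is $P_s(y,\cdot)*N(0,\zeta sI)$, such that
$$\|\hat X-X\|\le(1+C\sqrt\ell)\,s\,\psi(w+R)+C\ell^K\sqrt{sL}\,(w+R).$$

*Proof.* Since $ms\le\ell$ and $sd\le\ell R^2$, (1) gives
$$r:=\|y-\tilde\theta\|\le\sqrt{1+\ell}\,(w+R).$$
Run the program a second time, with the same Gaussians and with exact gradients. This is the run for $V(x)=f(y+\sqrt s\,x)$, which has $|\nabla V(0)|\le\sqrt sL|y-\tilde\theta|$. Hence $\sqrt s\,\|\Lambda\|\le\sqrt{sL}\,(R+r)$.

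Let $\theta_v=y+\sqrt s\,x_v$ in the exact run, and let $\hat\theta_v$ be its counterpart in the actual run. By (iii), $X$ can be chosen so that
$$\|\theta_{\rm root}-X\|\le C\ell^K\sqrt{sL}\,(w+R).$$
Also by (iii), $\|\theta_v-\tilde\theta\|\le(1+C\sqrt\ell)(w+R)$ for all $v$.

Put $\Delta=\max_v\|\hat\theta_v-\theta_v\|$, which is finite, and $E=(1+C\sqrt\ell)\psi(w+R)$. We have $b\le L$, and $\psi(\lambda x)\le\lambda\psi(x)$ for $\lambda\ge1$. Therefore
$$\|\widehat\nabla f(\hat\theta_u)-\nabla f(\theta_u)\|\le\psi(\|\hat\theta_u-\tilde\theta\|)+L\Delta\le E+2L\Delta .$$
By (ii), $\Delta\le C\ell^{-1/3}s(E+2L\Delta)$, and so $L\Delta\le C\ell^{2/3}E$. The coefficients at the root have absolute sum one, so $\|\hat\theta_{\rm root}-\theta_{\rm root}\|\le s(1+C\ell^{2/3})E$. ∎

**The mixing phase.** Let $q_k$ be the law of $y$ after $k$ iterations of line 2, and put $w_k^2=\frac2m\mathrm{KL}(q_k\|p^*_\eta)$. By data processing, $w_0^2\le\frac2m\mathrm{KL}(p_0\|p^*)$. Apply (1) and data processing to the law of $X$, and then apply (2) with variance $(1-\zeta)\eta$. This gives
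$$w_{k+1}^2\le\frac{w_k^2}{1+m\eta}+\frac{\|\hat X-X\|^2}{(1-\zeta)m\eta}.$$
Let $\omega=m\eta/(1+m\eta)$. Because $(1-\zeta)^{-1/2}<1+\zeta$, Lemma 4 yields, for small $\ell_1$,
$$w_{k+1}^2\le(1-\omega)w_k^2+\omega F(w_k)^2,\qquad F(w)=\frac{1+\zeta}m\psi(w+R)+e\,(w+R),\tag{5}$$
where $e=C\kappa\ell^{K-1}\le C\ell_1/(2+R^2/\varepsilon_{\rm acc})$.

Write $B=B((1-\zeta)m)$, $x=\sqrt{\varepsilon_{\rm acc}}/5$ and $B'=(1-\zeta^2/2)B+x$. For small $\ell_1$ we have $e\le\zeta^2/2$ and $eR\le\zeta x/2$. Also $(1+\zeta)b/m\le1-\zeta$. Thus $F$ is increasing and $(1-\zeta/2)$-Lipschitz, and
$$F(B')\le(1-\zeta^2)B+(1-\zeta)x+e(B+x+R)\le B'.$$
By convexity of the square, $F(w)^2\le B'^2+(1-\zeta/2)(w^2-B'^2)_+$. So (5) implies
$$(w_{k+1}^2-B'^2)_+\le(1-\zeta\omega/2)\,(w_k^2-B'^2)_+ .$$
With $N=\big\lceil\frac2{\zeta\omega}\log\big(2+\frac{2\mathrm{KL}(p_0\|p^*)}{mx^2}\big)\big\rceil$, we obtain $w_N^2\le B'^2+x^2$.

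**The halving phase.** Take $J=\lceil\log_2(25\Omega)\rceil$, and consider the iteration with $s=2^{-j}\eta$. If $y\sim p^*_s$, then $\frac12(y+X+\sqrt{(1-\zeta)s}\,Z)$ is the average of two conditionally independent noisy copies of one draw from $p^*$. Its law is therefore $p^*_{s/2}$.

Define $w$ relative to $p^*_s$ before the iteration, and $w'$ relative to $p^*_{s/2}$ after it. Apply data processing to the kernel $y\mapsto y+X$, and then (2) and Lemma 4. This gives
$$w'^2\le w^2+\frac{\|\hat X-X\|^2}{(1-\zeta)ms}\le w^2+C\ell\,2^{-j}F(w)^2+C\kappa\ell^{2K}(w+R)^2 .$$
We have $F(w)\le\max(w,B')$ and $J\kappa\ell^{2K}\le C\ell_1\min(1,\varepsilon_{\rm acc}/R^2)$. Iterating the resulting bound on $\max(w,B')^2$, we find that the final value of $w$ is at most $(1+C\ell_1)(B'+2x)$.

The remaining noise has root mean square $\sqrt{2^{-J}\eta d}\le x$. By (1), for small $\ell_1$,
$$W_2(p_T,p^*)\le(1+C\ell_1)\big((1-\zeta^2/2)B+3x\big)+x\le B+5x .$$

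Finally, $T\le C\ell^{-1/4}(N+J)$ and $\omega\ge\ell/(2\kappa)$. Since $J\le C/\ell$ and $\ell^{-5/4}\le\ell_1^{-5/4}\Omega^\zeta$, the bound on $T$ follows. ∎

### 4.3 Optimality of the Bias

**Theorem 5.** Consider any algorithm that sees $f$ only through gradient estimates, with no limit on their number. Its worst-case $W_2$ error under Assumptions 1–3 obeys the following bounds.

(a) Let $R^2=d/m$. If $b<m$, the error is at least $a/\sqrt{m^2-b^2}$. If $b\ge m$, it is infinite.

(b) Let $R^2=d/m$, $b\le m$ and $L\ge3m$. The error is at least $bR/(5m)$.

(c) Fix $d$, $R>0$, and the ratios $a/m$ and $b/m<1$. These determine $B(m)$. For any $B_0<B(m)$, the error is at least $B_0$ once $m$, and then $L$, are large enough.

Parts (a) and (b) hold already for Gaussian targets.

Thus the threshold $b<m$ and the function $B(m)$ cannot be improved. Within the strongly convex setting of [2], the first term of (4) at $\mu=m$ is exactly optimal. The second is optimal up to a constant when $b\le m/2$ and $\kappa\ge3$.

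*Proof.* Suppose two potentials $f_\pm$, with stationary points $\tilde\theta_\pm$, satisfy
$$|\nabla f_+(\theta)-\nabla f_-(\theta)|\le\psi(|\theta-\tilde\theta_+|)+\psi(|\theta-\tilde\theta_-|)\quad\text{for all }\theta.\tag{6}$$
Then a point on the segment between the two gradients is a valid estimate for both. The output has the same law in the two cases, so one of the two errors is at least $\frac12W_2(p_+^*,p_-^*)$. Let $v$ be a unit vector. If $\tilde\theta_\pm=\pm tv$, the right side of (6) is at least $2\psi(t)$, because $\psi$ is convex and nondecreasing.

(a) Take $f_\pm=\frac m2|\theta\mp sv|^2$, so that $\frac12W_2=s$. Condition (6) holds whenever $ms\le\psi(s)$. This allows $s=a/\sqrt{m^2-b^2}$ if $b<m$, and every $s$ if $b\ge m$.

(b) Take the potentials $\frac m2|\theta|^2$ and $\frac{m+2b}2|\theta|^2$. Then (6) holds, and $\frac12W_2=\frac R2\big(1-(1+2b/m)^{-1/2}\big)\ge bR/(5m)$.

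(c) We may assume $B_0>0$. Pick $s\in(B_0,B(m))$, so that $ms<\psi(s+R)$. Choose $\lambda>1$ and $R'\in(0,R)$ with $\lambda ms\le\psi(s+R')$. Set
$$\tilde\theta_\pm=\pm(s+R')v,\qquad f_\pm=\tfrac{\lambda m}2|\theta\mp sv|^2+u(\theta),$$
where $u$ is smooth and compactly supported, with $\nabla u(\tilde\theta_\pm)=\mp\lambda mR'v$. Then $\nabla f_\pm(\tilde\theta_\pm)=0$, and (6) holds.

Take $m$ so large that $R'^2+d/m<R^2$. At the price of a large $L$, we can make $\sup|u|$ arbitrarily small. Assumption 2 then holds by the Holley–Stroock perturbation lemma [3]. The second moments about $\tilde\theta_\pm$ are at most $R^2$, and the two means are at least $2B_0$ apart. ∎

## 5 Consequences for Mean Estimation and Regression

In this section $n_c$ is known, the filter supplies the estimates, and $\zeta\le1/4$. The constants $c,C$ are absolute, and $\bar m=m/n$. The number of estimates is always that of Theorem 3. Combining that theorem with (3) and (4) gives the following.

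**Corollary 6.** Suppose Assumptions 1 and 2 hold, and let $\tilde\theta$ and $R$ be as in Assumption 3. If $\|\Sigma_\theta\|_{\rm op}\le C_1|\theta-\tilde\theta|^2+C_2$ for all $\theta$, and $\epsilon\le\min(1/6,\,c\,\bar m^2/C_1)$, then
$$W_2^2(p_T,p^*)\le2\varepsilon_{\rm acc}+C\epsilon\,\frac{C_2+C_1R^2}{\bar m^2}.$$

If $n_c$ is unknown, the same holds when the hypothesis is imposed on $\|\Sigma_\theta\|_{\rm op}+\epsilon|\mu_\theta|^2$. In the two examples below, the prior is flat or is any log-concave density with a Lipschitz score.

### 5.1 Robust Bayesian mean estimation

Let $g_i(\theta)=\frac12|z_i-\theta|^2$, and let $\Sigma_z$ be the empirical covariance of the clean data. We may take $C_1=0$, $C_2=\|\Sigma_z\|_{\rm op}$ and $m=n_c$. For $\epsilon\le1/6$,
$$W_2^2(p_T,p^*)\le2\varepsilon_{\rm acc}+C\epsilon\|\Sigma_z\|_{\rm op}.$$

This order is optimal even for procedures that see all the data. Take a flat prior and an integer $\epsilon n$. Place $\epsilon n$ points at each of $\pm v$, for a unit vector $v$, and the rest at $0$. Either group may be the outliers. The two clean posteriors have means $\pm\epsilon v/(1-\epsilon)$, while $\|\Sigma_z\|_{\rm op}\le\epsilon/(1-\epsilon)$. One of the two squared errors is therefore at least $\epsilon\|\Sigma_z\|_{\rm op}$.

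### 5.2 Robust Bayesian linear regression

Let $g_i(\theta)=\frac12(y_i-\langle x_i,\theta\rangle)^2$, and let $\mathbb E_c$ denote the average over the clean data. Assume that $S=\mathbb E_c\,xx^\top$ is positive definite with condition number $\kappa_S$, and that $\mathbb E_c\langle v,x\rangle^4\le C_4(v^\top Sv)^2$ for all $v$. Put $\sigma^4=\mathbb E_c(y-\langle x,\tilde\theta\rangle)^4$.

By Cauchy–Schwarz we may take $C_1=2C_4\|S\|_{\rm op}^2$ and $C_2=2\sqrt{C_4}\|S\|_{\rm op}\sigma^2$. Also $m=n_c\lambda_{\min}(S)$ is valid. Hence, for $\epsilon\le c/(C_4\kappa_S^2)$,
$$W_2^2(p_T,p^*)\le2\varepsilon_{\rm acc}+\frac{C\epsilon}{\lambda_{\min}(S)}\Big(\sqrt{C_4}\,\kappa_S\sigma^2+C_4\kappa_S^2\frac dn\Big).$$

## 6 Conclusions

The smallest bias that adversarial gradient estimates permit can be reached with subpolynomially many of them, and without convexity. Two limitations remain. The constant $C_\zeta$ grows very quickly as $\zeta\to0$, so we make no claim of practical efficiency. The sharp constants are relative to the error bound on the estimates, and we have not determined the best constant for procedures with unrestricted access to the data.

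## A Proof of Lemma 1

Two laws at total variation distance at most $t<1$ share a component of mass $1-t$. If their covariances are bounded by $s_1^2I$ and $s_2^2I$, comparing each mean with that of the common component gives
$$|\text{difference of means}|\le\sqrt{t/(1-t)}\,(s_1+s_2).\tag{7}$$

Let $\sigma^2=\|\Sigma_\theta\|_{\rm op}$, $\epsilon'=1-n_c/n$ and $W=\sum_iw_i$. Let $x$ and $y$ be the weights removed so far from clean points and from outliers. Suppose $x\le y$, as is true initially. Then $W\ge1-2\epsilon$.

The normalized weights overlap the uniform law on $\mathcal D_c$ in mass at least $(1-\epsilon'-x)/\max(W,1-\epsilon')$. Their total variation distance is therefore at most
$$\max\Big(\frac{\epsilon'-y}W,\ \frac x{1-\epsilon'}\Big)\le\frac\epsilon{1-\epsilon}\le\frac15 .$$
If $\sqrt\lambda>10\sigma$, then (7) gives
$$\sum_{i\in\mathcal D_c}w_i\tau_i\le\sigma^2+\tfrac14(\sigma+\sqrt\lambda)^2<\lambda/3\le\tfrac12\sum_iw_i\tau_i,$$
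so $x\le y$ persists. Each update sets a positive weight to zero. Hence there are at most $n$ rounds, and some recorded $\lambda$ is at most $100\sigma^2$.

The weights that are returned have $\lambda\le100\sigma^2$ and clean mass at least $1-3\epsilon$. By (7) with $t=3\epsilon$, the error is at most $11\sigma\sqrt{6\epsilon}\le27\sigma\sqrt\epsilon$. ∎

## B Convergence of Rob-Prox: Proof of Lemma 2

Throughout, $\nabla V$ is $\ell$-Lipschitz with $\ell\le1/2$. Constants may depend on $K$, $\zeta$ and the orders of differentiation and interpolation. They never depend on $d$, $V$, $\ell$, or the parameters $h$ and $t$ introduced below.

We first build a program that uses smoothed gradients. We then reduce the smoothing repeatedly, keeping the weight at the root fixed, until the smoothing can be dropped.

### B.1 Smoothed gradients

For $\sigma\in(0,1]$, let $V_\sigma(y)=-\log\mathbb Ee^{-V(y+\sigma Z)}$ and $Q_\sigma=\nabla V_\sigma$. Let $X$ have density proportional to $e^{-V(x)-|x-y|^2/2\sigma^2}$. Then
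$$Q_\sigma(y)=\mathbb E\nabla V(X)=(y-\mathbb EX)/\sigma^2 .$$
The identity $\mathbb E\langle X-y,\nabla V(X)+(X-y)/\sigma^2\rangle=d$ gives $\|X-y\|\le2\sigma(\sqrt d+|\nabla V(y)|)$. Hence
$$|Q_\sigma(y)-\nabla V(y)|\le2\ell\sigma\big(\sqrt d+|\nabla V(y)|\big).\tag{8}$$

An *unfolding* of a tensor of order at least two is the linear map obtained by dividing its slots into nonempty sets of inputs and outputs. Let $[\![M]\!]$ be the largest operator norm of an unfolding of $M$.

Let $M\circ M'$ denote a contraction of one slot of $M$ with one slot of $M'$. In any unfolding of $M\circ M'$, one factor has a free input and the other has a free output. The unfolding is therefore a composition of unfoldings of the two factors, each tensored with an identity. In particular $[\![M\circ M']\!]\le[\![M]\!][\![M']\!]$.

**Lemma 7** (cf. [17])**.** For $j\ge2$, we have $[\![\nabla^jV_\sigma]\!]\le C\ell\sigma^{2-j}$ everywhere.

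*Proof.* By translation and scaling, take $\sigma=1$ and $y=0$. The law of $X$ is then $\frac12$-strongly log-concave, so it has Poincaré constant at most $2$ [9]. Define
$$e_u(x)=\frac{e^{\langle u,x\rangle}}{\mathbb Ee^{\langle u,X\rangle}},\qquad f_u(x)=\big(\nabla V(x)-Q_1(u)\big)e_u(x).$$
Let $E_i$ and $F_i$ be their $i$-th derivatives in $u$ at $0$, evaluated at $X$. All of these have mean zero, except $E_0=1$.

For a random tensor $E$, put $\mathsf n(E)=\sup_{|M|=1}\|\langle M,E\rangle\|$. We have $\nabla_xe_u=ue_u$ and, almost everywhere, $\nabla_xf_u=e_u\nabla^2V+f_u\otimes u$. The Poincaré inequality gives
$$\mathsf n(E_i)\le\sqrt2\,i\,\mathsf n(E_{i-1})\quad(i\ge1),\qquad\mathsf n(F_i)\le\sqrt2\big(\ell\,\mathsf n(E_i)+i\,\mathsf n(F_{i-1})\big)\quad(i\ge0).$$
So $\mathsf n(E_i)\le C$ and $\mathsf n(F_i)\le C\ell$. By Cauchy–Schwarz, $\mathbb E[E_i\otimes E_{i'}]$ and $\mathbb E[F_i\otimes E_{i'}]$ have operator norms at most $C$ and $C\ell$, as maps from the second group of slots to the first.

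Now differentiate the identity
$$Q_1(u+v)-Q_1(u)=\mathbb E[f_ue_v]\,/\,\mathbb E[e_ue_v]$$
at $0$, taking $i$ derivatives in $u$ and $i'\ge1$ in $v$. The left side gives $\nabla^{i+i'+1}V_1(0)$, unfolded with $i'$ inputs. The right side is a bounded number of tensor products of the maps above, each with exactly one factor of the second kind. By symmetry of $\nabla^jV_1$, this covers every unfolding. ∎

### B.2 Time derivatives along two flows

Fix $h\in[\ell,1/2]$. Put $\rho_*=\sqrt{1-h^2}$ and $\Lambda_0=\sqrt d+|\nabla V(0)|$.

For a tensor-valued function $u$ of a standard Gaussian vector $\xi$, let
$$\|u\|_{(n)}=\max_{0\le j\le n}h^j\|\nabla^ju\|.$$
Let $\delta$ be the Gaussian divergence, which contracts one slot with the operators $\delta_i=\xi_i-\partial_i$. We have $\|\delta u\|^2\le\|u\|^2+\|\nabla u\|^2$ and $\partial_j\delta_i=\delta_i\partial_j+\mathbf 1_{i=j}$. Hence
$$\|\nabla u\|_{(n)}+\|\delta u\|_{(n)}\le Ch^{-1}\|u\|_{(n+1)}.\tag{9}$$

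Call a tensor field $U$ of order at least two a *multiplier of size $\alpha$* if $[\![\nabla^jU]\!]\le C_j\alpha h^{-j}$ everywhere, for all $j\ge0$. By the product rule, applying any unfolding of $U$ to some of the slots of $u$ gives
$$\|Uu\|_{(n)}\le C\alpha\|u\|_{(n)}.\tag{10}$$
The functions differentiated below are smooth, with derivatives of polynomial growth. This justifies the integrations by parts and the use of Taylor's formula in $L^2$.

**The probability flow.** Let $X\sim\nu$, $0\le\rho\le\rho_*$ and $\sigma=\sqrt{1-\rho^2}$. Let $\nu_\rho$ be the law of $w=\rho X+\sigma Z$. Completing the square shows that
$$\nu_\rho\propto e^{-|w|^2/2-V_\sigma(\rho w)},\qquad\mathbb E[X-\rho Z/\sigma\mid w]=-Q_\sigma(\rho w).$$
By the continuity equation, the diffeomorphisms $T_\rho$ defined by
$$T_0(\xi)=\xi,\qquad\partial_\rho T_\rho=-\Gamma_\rho,\qquad\Gamma_\rho=Q_\sigma(\rho T_\rho),$$
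carry $N(0,I)$ to $\nu_\rho$. Note that $\Gamma_0=Q_1(0)$.

Put $M_\rho=(\nabla T_\rho)^{-1}$ and $H_j=(\nabla^jV_\sigma)(\rho T_\rho)$. The chain rule produces only successive one-slot contractions. So Lemma 7, Grönwall's inequality and induction on $j$ give
$$[\![\nabla^j(T_\rho-\mathrm{id})]\!]\le C\ell h^{1-j}\qquad(j\ge1).$$
It follows that $H_j$ is a multiplier of size $\ell h^{2-j}$ for $j\ge2$. Since $\partial_\rho M_\rho=\rho M_\rho H_2$, the same argument shows that $M_\rho-I$ is a multiplier of size $\ell$.

By Jensen's inequality, $\|\Gamma_\rho\|\le\|\nabla V(X)\|\le C\Lambda_0$. Since $|M|\le\sqrt d\,[\![M]\!]$ for every tensor $M$, we also have $\|\Gamma_\rho\|_{(n)}\le C\Lambda_0$.

The gradient in the variable $w=T_\rho(\xi)$ is $\mathsf d=M_\rho^\top\nabla$. Its adjoint can be computed in either variable:
$$\mathsf d^*u=\delta(M_\rho u)=u[w+\rho H_1]-\mathrm{div}_wu,$$
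where the brackets denote contraction. Taking $u=I$ gives
$$\delta M_\rho=T_\rho+\rho\Gamma_\rho,\tag{11}$$
where $\delta$ acts on the row index.

**Lemma 8.** For $j\ge0$ and $\rho\le\rho_*$, we have $\|\partial_\rho^j\Gamma_\rho\|\le Ch^{-2j}\Lambda_0$.

*Proof.* The function $V_\sigma$ solves $\partial_{\sigma^2}V_\sigma=\frac12\Delta V_\sigma-\frac12|\nabla V_\sigma|^2$. Differentiating this equation $i$ times in space and using the chain rule, we obtain
$$\partial_\rho H_i=\mathsf d^*H_{i+1}+\rho\sum_{\emptyset\ne I\subsetneq\{1,\dots,i\}}H_{|I|+1}\circ H_{i-|I|+1}.\tag{12}$$

Consider *words*, by which we mean compositions of the following operators, acting on specified slots:

- $\nabla$ and $\delta$, each of weight $1$;
- multiplication by $M_\rho$ or $M_\rho^\top$, and permutation of slots, each of weight $0$;
- an unfolding of $H_i$ with $i\ge2$, of weight $i-2$.

By (9) and (10), a word of weight $n$ and bounded length maps the constant identity matrix to a function of $L^2$ norm at most $Ch^{-n}\sqrt d$.

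The product rule gives
$$(\mathsf d^*H_{i+1})u=\mathsf d^*(H_{i+1}u)+H_{i+1}\mathsf du .$$
The additional slot of $H_{i+1}$ is an output in the first term and an input in the second. Combine this with (12), the composition property of unfoldings, and $\partial_\rho M_\rho=\rho M_\rho H_2$. It follows that the $\rho$-derivative of each listed operator is a bounded sum of words whose weight is larger by at most $2$. The coefficients are polynomials in $\rho$.

By (12), $\partial_\rho\Gamma_\rho=\delta(M_\rho H_2I)$, which has weight $1$. So for $j\ge1$, $\partial^j_\rho\Gamma_\rho$ is a bounded sum of words of weight at most $2j-1$ applied to $I$. ∎

**Stationary flows.** For a matrix field $U(\xi)$, define a vector field on $\mathbb R^{2d}$ by
$$\mathcal V_U(\xi,p)=\big(U(\xi)p,\ -\delta U(\xi)\big).$$

**Lemma 9.** If $U$ is a multiplier of size $\alpha$, then the flow $(\xi_s,p_s)$ of $\mathcal V_U$ preserves $N(0,I_{2d})$. Started from this law, it satisfies
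$$\|\partial_s^j\,\phi(\xi_s,p_s)\|\le C(\alpha h^{-2})^j\|\phi\|_{(2j)}$$
for every smooth $\phi$ with derivatives of polynomial growth.

*Proof.* The field has linear growth, so the flow exists for all time. Its Gaussian divergence is $\langle\delta U,p\rangle-\langle p,\delta U\rangle=0$, which gives invariance. Its generator can be written as
$$\phi\mapsto\sum_{i,j}\Big(\delta_{p_j}(U_{ij}\,\partial_{\xi_i}\phi)-\delta_{\xi_i}(U_{ij}\,\partial_{p_j}\phi)\Big),$$
since the second derivatives cancel. Apply (9) and (10) repeatedly, and use invariance. ∎

Let $\Phi_s^\rho$ be the flow for $U=M_\rho$. By (11), in the variables $(w,p)$ it is the Hamiltonian flow
$$\dot w=p,\qquad\dot p=-w-\rho\,Q_\sigma(\rho w).\tag{13}$$
The flow for $U=I$ is a rotation, which we denote by $O_s$.

### B.3 Reducing the smoothing of one gradient

An *expression* in a list of vector variables is a finite formula
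$$x=A+\sum_{i=1}^Nc_i\,Q_{\sigma_i}(x_i).\tag{14}$$
Here the *linear part* $A$ is a scalar linear combination of the variables, and each $x_i$ is an expression. The *nodes* of $x$ are $x$ itself and the nodes of the $x_i$. We measure an expression by three maxima over its nodes:

- its *width* is the largest $N$;
- its *gain* is the largest $\sum_i|c_i|$;
- its *amplitude* is the largest Euclidean norm of the coefficient vector of $A$.

Each $Q_\sigma$ is $C\ell$-Lipschitz by Lemma 7. Suppose the amplitude is bounded and $\ell$ times the gain is small. Then every node is $C$-Lipschitz in the variables, and the sum in (14) has Lipschitz constant at most $C\ell$ times the gain.

When expressions are substituted for two variables, their root terms are merged into the receiving nodes. For bounded amplitudes, widths and gains therefore *add* under substitution, up to constant factors.

**Collocation.** Fix an order $k$. Suppose a random path on an interval $[0,S]$, with $S\le1$, satisfies
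$$z_s=\mathcal O_sz_0+\int_0^s\mathcal O_{s-r}F_r\,dr,\qquad\|\partial_r^jF_r\|\le Ch^{-2j}\Lambda_0\quad(0\le j\le k),$$
where $\mathcal O_s$ is either the identity or $O_s$. Suppose also that $\hat F_r$ are $Ch$-Lipschitz expressions of bounded amplitude, with no linear part at the root, such that $\|\hat F_r(z_r)-F_r\|\le e$.

Divide $[0,S]$ into $\lceil h^{-3}\rceil$ equal cells and take $k$ Gauss–Legendre points in each. Let $r_i$ be these points and $L_i$ the piecewise Lagrange basis, so that $\sum_i|L_i|\le C$. Define
$$z^0_s=\mathcal O_sz_0,\qquad z_s^{n+1}=\mathcal O_sz_0+\sum_i\Big(\int_0^s\mathcal O_{s-r}L_i(r)\,dr\Big)\hat F_{r_i}(z^n_{r_i}).$$
The interpolation error is at most $Ch^{3k}h^{-2k}\Lambda_0$. So $e_n=\sup_s\|z^n_s-z_s\|$ satisfies $e_0\le C\Lambda_0$ and $e_{n+1}\le Ch\,e_n+C(h^k\Lambda_0+e)$. For small $h$ this gives
$$\|z_s^k-z_s\|\le C(h^k\Lambda_0+e).\tag{15}$$
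The expression $z^k_s$ has root linear part $\mathcal O_sz_0$. Compared with the $\hat F_r$, its width is larger by a factor of at most $Ch^{-3}$, and its gain and amplitude by a factor of at most $C$.

**Lemma 10.** Fix $k\ge7$, and let $\omega_1,\dots,\omega_k>0$ be the Gauss–Legendre weights on $[0,1]$, which sum to one. Let $h$ be sufficiently small, and let $t\in\mathbb R$ satisfy $\ell(1+|t|)\le h^7$. There are expressions $y_1,\dots,y_k$ in $(\xi,p)\sim N(0,I_{2d})$ such that
$$W_2\Big(\mathrm{Law}\Big(p+t\sum_l\omega_lQ_h(y_l)\Big),\ N\big(tQ_1(0),I\big)\Big)\le C(1+|t|)h^{k-6}\Lambda_0 .$$
Each $y_l$ has root linear part $\rho_*\xi$, amplitude at most $C$, width at most $Ch^{-9}$ and gain at most $C(1+|t|)h^{-6}$. All its smoothing scales lie in $[h,1]$. Its coefficients and scales depend only on $(k,h,t)$.

*Proof.* **Step 1: the flows $\Phi^\rho_s$.** Apply (15) with $e=0$ to the probability flow, to its time reversal, and to (13). Lemma 8 supplies the derivative bounds in the first two cases. Lemma 9, with $\alpha=1$ and $\phi=\Gamma_\rho$, supplies them in the third. Call the first of the resulting expressions $\hat T_\rho$.

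The three expressions are $C$-Lipschitz, and the exact maps deliver the input laws under which (15) holds. Their composition therefore approximates $\Phi^\rho_s(\xi,p)$ with error at most $Ch^k\Lambda_0$. It has width at most $Ch^{-3}$, gain at most $C$, and root linear part $O_s(\xi,p)$.

**Step 2: their generators.** We have $\mathcal V_{M_\rho-I}=\partial_s(\Phi_s^\rho-O_s)|_{s=0}$. Interpolate $\Phi^\rho_s-O_s$ at $k+1$ equally spaced points of $[0,h^3]$, and differentiate the interpolant at $0$. The coefficients of this formula have absolute sum at most $Ch^{-3}$. By Lemma 9 with $\phi=\mathrm{id}$, its error is at most $Ch^{3k-2(k+1)}\Lambda_0$.

Inserting Step 1 gives an expression for $\mathcal V_{M_\rho-I}$ with error at most $Ch^{k-3}\Lambda_0$. Its width and gain are at most $Ch^{-3}$, and it has no linear part at the root.

**Step 3: a slow centering flow.** By (11),
$$S_\rho:=\delta(M_\rho-I)=\rho\Gamma_\rho-\int_0^\rho\Gamma_r\,dr=\rho^2\int_0^1u\,\Gamma'_{u\rho}\,du,$$
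where a prime denotes $\partial_\rho$. Since $S'_\rho=\rho\Gamma'_\rho$, integration by parts gives
$$\Gamma_{\rho_*}-Q_1(0)=\frac{S_{\rho_*}}{\rho_*}+\int_0^{\rho_*}\frac{S_\rho}{\rho^2}\,d\rho .$$
Apply the composite Gauss–Legendre rule above to this integral. By Lemma 8, we obtain at most $Ch^{-3}$ points $\rho_j$ and coefficients $a_j$ such that
$$\sum_ja_jS_{\rho_j}=\Gamma_{\rho_*}-Q_1(0)+\mathsf r,\qquad\|\mathsf r\|\le Ch^{k-2}\Lambda_0 .$$
The $n$-th cell contributes at most $Ch^{-3}/n^2$ to $\sum_j|a_j|$. Hence $\sum_j|a_j|\le Ch^{-3}$.

Let $U=-t\sum_ja_j(M_{\rho_j}-I)$. This is a multiplier of size $|t|\ell h^{-3}\le h^4$. Along the flow of $\mathcal V_U$,
$$p+t\int_0^1\Gamma_{\rho_*}(\xi_s)\,ds=p_1+tQ_1(0)-t\int_0^1\mathsf r(\xi_s)\,ds.\tag{16}$$
By Lemma 9, $p_1$ and each $\xi_s$ are standard Gaussian. So the law of the left side is within $C|t|h^{k-2}\Lambda_0$ of $N(tQ_1(0),I)$.

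**Step 4: discretization.** By Lemma 9 with $\alpha=h^4$, the $k$-th derivative of $s\mapsto\Gamma_{\rho_*}(\xi_s)$ has norm at most $Ch^{2k}\Lambda_0$. A single $k$-point rule $(s_l,\omega_l)$ therefore computes the integral on the left of (16) with error at most $Ch^{2k}\Lambda_0$.

Step 2 gives an expression for $\mathcal V_U$ with error at most $C|t|h^{k-6}\Lambda_0$, width at most $Ch^{-6}$ and gain at most $C(1+|t|)h^{-6}$. It has no linear part at the root, so it is $Ch$-Lipschitz. Apply (15), taking the derivative bounds from Lemma 9 with $\phi=\mathrm{id}$. This gives expressions $\hat\xi_s$ with root linear part $\xi$ and error at most $C(1+|t|)h^{k-6}\Lambda_0$.

Set $y_l=\rho_*\hat T_{\rho_*}(\hat\xi_{s_l})$. Since $\Gamma_{\rho_*}=Q_h(\rho_*T_{\rho_*})$ and $|t|\ell\le1$, the stated bounds follow. ∎

### B.4 Rewriting with constant weight at the root

Set
$$D=2K,\qquad h=\ell^{1/(36D)},\qquad n_0=36DK,\qquad k=2n_0+12D+6 .$$
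Then $h^{-12D}=\ell^{-1/3}$ and $h^{n_0}=\ell^K$. We will rewrite an expression $n_0$ times. Constants may grow with each pass, which is harmless because $n_0$ depends only on $K$. The threshold $\ell_0$ is chosen last.

In (14), we say that the node $x_i$ has *scale* $\sigma_i$. The root has scale $1$ and depth $0$. The *load* of a node $x$ of scale $\sigma$ is
$$\lambda(x)=\sum_i|c_i|\max(1,\sigma_i/\sigma).$$
An expression in independent standard Gaussians is *admissible* if:

- its depth is at most $D$, its amplitude at most $C$, and its width at most $Ch^{-9}$;
- every node at depth $j$ has load at most $Ch^{-12j}$;
- $\sum_i|c_i|=1$ at the root.

An admissible expression has gain at most $C\ell^{-1/3}$. In any expression with such a gain and bounded amplitude, (8) and induction from the leaves give
$$\|x\|+\|\nabla V(x)\|\le C\Lambda\quad\text{at every node }x.\tag{17}$$

**The initial expression.** Let $\rho_0=(1+\zeta/2)^{-1/2}$. By (15), the law of $\hat T_{\rho_0}(\xi)/\rho_0$ is within $C\ell^K\Lambda$ of $\nu*N(0,\frac\zeta2I)$. Its root coefficients are the Gauss–Legendre weights on $[0,\rho_0]$ divided by $-\rho_0$, so their absolute sum is one. Its gain is bounded and its scales are at least $\sqrt{1-\rho_0^2}$. It is therefore admissible.

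**One pass.** Assign the noise level $\tau=\sqrt{\zeta/(2n_0)}$ to the root, and $\tau=\rho_*\sigma$ to every other node of scale $\sigma$. Working from the leaves upward, we define for each node $x$ an expression $x^\sharp$. Given the old Gaussians, its law will be close to $N(x,\tau^2I)$. Every node of the tree uses its own fresh Gaussians.

For a leaf, set $x^\sharp=A+\tau Z$. For a node of the form (14) with $N\ge1$, put $\tau'=\tau/\sqrt N$ and $t_i=c_i/(\sigma_i\tau')$. Take fresh Gaussians $p_i$ and set
$$x^\sharp=A+\sum_{i=1}^N\Big[\tau'p_i+c_i\sum_{l=1}^k\omega_l\,Q_{h\sigma_i}(x_{il})\Big].\tag{18}$$
Here $x_{il}$ is obtained from the expression $y_l$ of Lemma 10, with $t=t_i$, by replacing each node $\alpha\xi+\beta p+\sum c\,Q_r(\cdot)$ with
$$\Big(1-\frac\alpha{\rho_*}\Big)x_i+\frac\alpha{\rho_*}x_i^\sharp+\sigma_i\beta p_i+\sum\sigma_i^2c\,Q_{\sigma_ir}(\cdot).\tag{19}$$

To interpret this, consider the potential $\tilde V(z)=V(x_i+\sigma_iz)$. Its gradient is $\ell\sigma_i^2$-Lipschitz, and its smoothed gradients are $\tilde Q_r(z)=\sigma_iQ_{\sigma_ir}(x_i+\sigma_iz)$. Then (19) is $x_i$ plus $\sigma_i$ times the corresponding node for $\tilde V$, evaluated at
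$$\xi=\frac{x_i^\sharp-x_i}{\rho_*\sigma_i},\qquad p=p_i .$$
The $i$-th bracket in (18) is thus $\tau'$ times the random vector in Lemma 10 for $\tilde V$.

If $x$ has depth $j$, then
$$\sigma_i^2|t_i|=|c_i|\sigma_i\sqrt N/\tau\le Ch^{-5}\lambda(x)\le Ch^{-5-12j}.\tag{20}$$
Hence $\ell\sigma_i^2(1+|t_i|)\le C\ell^{2/3}h^{-5}\le h^7$, as Lemma 10 requires.

**The error of a pass.** Condition on the old Gaussians, and let $e(x)=W_2(\mathrm{Law}(x^\sharp),N(x,\tau^2I))$. The brackets in (18) are conditionally independent. The $i$-th bracket is $C\ell|c_i|$-Lipschitz in $x_i^\sharp$. If $x_i^\sharp$ had exactly its intended law, then $\xi$ would be standard Gaussian, and Lemma 10 would compare this bracket with $N(c_iQ_{\sigma_i}(x_i),\tau'^2I)$. Therefore
$$e(x)\le C\sum_i\Big[\Big(\tau'+\frac{|c_i|}{\sigma_i}\Big)h^{k-6}\big(\sqrt d+|\nabla V(x_i)|\big)+\ell|c_i|\,e(x_i)\Big].$$
A pass reduces the smallest scale by a factor of at most $1/h$, so $\sigma_i\ge h^{n_0}/C$ in all passes. Take $L^2$ norms over the old Gaussians, and use (17) and the choice of $k$. This gives
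$$\|e(x)\|\le C\ell^K\Lambda+C\ell^{2/3}\max_i\|e(x_i)\|.$$
Leaves have $e=0$, so $\|e(\mathrm{root})\|\le C\ell^K\Lambda$.

**Admissibility after a pass.** The root coefficients $c_i$ are replaced by $c_i\omega_l$. Since the $\omega_l$ are positive and sum to one, *the absolute sum at the root remains exactly one*. The scales of the root terms are multiplied by $h$.

The top node of $x^\sharp$ has $kN$ terms, and the variance of its linear part exceeds that of $A$ by $\tau^2$. By (19), the new expression has amplitude at most $C$ and width at most $Ch^{-9}$.

It remains to bound the loads. Let $x$ have depth $j\le D-1$. The nodes (19) created from it have scales in $[h\sigma_i,\sigma_i]$, and they occur in the new tree at depth at least $j+1$. Their terms are of three kinds.

- The terms with coefficients $\sigma_i^2c$ have load at most $C\sigma_i^2(1+|t_i|)h^{-6}\cdot h^{-1}$. By (20), this is at most $Ch^{-12(j+1)}$.
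- The terms of $x_i^\sharp$ have had their scales multiplied by $h$. Their load is therefore at most $C\lambda(x_i)\le Ch^{-12(j+1)}$.
- The terms of $x_i$ have load at most $C\lambda(x_i)/h\le Ch^{-12(j+2)}$. They are absent from the node $x_{il}$ itself, where $\alpha=\rho_*$. So they occur only at depth at least $j+2$. They exist only if $x_i$ is not a leaf, which forces $j+2\le D$.

Copies of old nodes keep their scales and loads, and their depths do not decrease. Hence every new node at depth $j$ has load at most $Ch^{-12\min(j,D)}$. In particular, (17) applies to the new expression.

Finish the pass by deleting all terms from the nodes at depth $D$. By (17), this changes those nodes by at most $C\Lambda$ in $L^2$. Each level above them multiplies the change by at most $C\ell^{2/3}\le\ell^{1/2}$. The root thus changes by at most $C\ell^{D/2}\Lambda=C\ell^K\Lambda$, and the result is admissible.

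**Removing the smoothing.** Each pass adds variance $\zeta/(2n_0)$ at the root. After $n_0$ passes we have an admissible expression whose law is within $C\ell^K\Lambda$ of $\nu*N(0,\zeta I)$. Its root terms have scales at most $h^{n_0}=\ell^K$.

Replace every $Q_\sigma$ by $\nabla V$. The result is a gradient program. By (8) and (17), the $L^2$ change $\Delta(x)$ of a node satisfies
$$\Delta(x)\le\ell\sum_i|c_i|\big(\Delta(x_i)+C\sigma_i\Lambda\big).$$
At a node of scale $\sigma$ we have $\sum_i|c_i|\sigma_i\le\sigma\lambda(x)\le C\sigma\ell^{-1/3}$. Induction from the leaves therefore gives $\Delta(x)\le\sigma\Lambda$. Applying the displayed inequality once more at the root gives $\Delta(\mathrm{root})\le C\ell^K\Lambda$. Together with (17), this proves (iii).

Admissibility gives (ii). It also bounds the number of nodes by $C(h^{-9})^D=C\ell^{-1/4}$, which is (i). No coefficient in the construction depends on $d$ or $V$. ∎
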